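# Convex submodular quadratic minimization on polyhedral sublattices in strongly polynomial time

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and notations

A function that is both convex and submodular can be easier to minimize exactly than one that is only convex. Tardella [11] reduced the minimization of a continuously differentiable convex submodular function on a rectangle to at most $n^2$ unconstrained minimizations. For a quadratic function these are linear systems, so his method takes $O(n^4)$ operations with one-sided bounds and $O(n^5)$ with two-sided bounds. Unlike the bounds for general convex quadratic programming [6], these do not depend on the size of the data. His paper ends by asking what happens when the rectangle is replaced by a polyhedral sublattice.

For quadratic functions on rectangles faster methods exist: see Pang [8] and the $O(n^3)$ algorithms of Pang and Han [9]. Beyond rectangles, two special cases are known to be solvable in strongly polynomial time. Végh's algorithm for quadratic minimum-cost flows [13] covers, by duality, diagonally dominant submodular quadratics under bounds and constraints $x_i-x_j\le b_{ij}$. The algorithm of Dadush, Koh, Natura, Olver and Végh [3] covers all inequalities in two variables, but only linear objectives. We know of no earlier strongly polynomial algorithm that allows both such inequalities and a quadratic objective.

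We answer Tardella's question for convex quadratic functions. **A convex submodular quadratic function with rational coefficients can be minimized in strongly polynomial time on any polyhedral sublattice given by rational bimonotone inequalities.** More generally, we allow any inequalities in at most two variables and any Hessian with a positive semidefinite comparison matrix. We do not treat nonquadratic functions, and on rectangles the earlier algorithms remain faster.

Section 2 brings the problem into a standard form. In section 3 we show that its central path is approximated by polynomially many monomial curves. Section 4 gives an algorithm that passes along each curve in polynomially many operations.

This plan comes from linear programming. Long steps along the central path go back to Vavasis and Ye [12], and the comparison of the path with coordinate maxima over level sets is due to Allamigeon et al. [1]. The bound for generalized flows through bottleneck arcs and walks of highest gain is due to [3]. In linear programming the coordinates of the path vary at the two rates $1$ and $\mu$, where $\mu$ is the barrier parameter. Quadratic terms are known to add the rate $\sqrt\mu$ (see [7]). What is new here is a polynomial bound with all three rates, and a long step that follows them using only rational arithmetic.

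We use the following terms. A function $f(x)=\frac12x^TQx+c^Tx$, with $Q$ symmetric, is submodular if and only if $Q_{ij}\le0$ for $i\ne j$. The comparison matrix $\bar Q$ has entries $\bar Q_{ii}=Q_{ii}$ and $\bar Q_{ij}=-|Q_{ij}|$. A linear inequality is bimonotone if it has at most one positive and at most one negative coefficient. A polyhedron is a sublattice of $\mathbf R^n$ if and only if it can be described by bimonotone inequalities [14].

An algorithm is strongly polynomial if its number of additions, subtractions, multiplications, divisions and comparisons is polynomial in the dimensions, and its numbers have size polynomial in that of the input. The letter $N\ge2$ bounds the dimensions of the object at hand, and the constants in $O(\cdot)$ are absolute. Two nonnegative quantities are within a factor $K$ if each is at most $K$ times the other. Products and quotients of vectors are componentwise, $\mathbf 1_E$ is the indicator vector of $E$, and $A_k$ is row $k$ of $A$.

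## 2. Quadratic functions on polyhedral sublattices

We study the problem

$$\min\ f(x)=\tfrac12x^TQx+c^Tx\qquad\text{s.t.}\qquad x\in X=\{x\in\mathbf R^n: Ax\le b\},\tag{1}$$

with rational data and $m$ inequalities, under two assumptions:

(H1) every row of $A$ has at most two nonzero entries;

(H2) $\bar Q$ is positive semidefinite.

If $f$ is convex and submodular, then $\bar Q=Q$ and (H2) holds. The next result is used only to set up the algorithm.

**Proposition 2.1** [3]

The linear programs $\min\{g^Tx: Ax\le b\}$ and $\min\{b^Ty: A^Ty=g,\ y\ge0\}$ can be solved in strongly polynomial time when $A$ satisfies (H1).

**Lemma 2.2** (see [2])

Under (H2) one can compute in strongly polynomial time a representation

$$x^TQx=\sum_{e=1}^r q_e(B_ex)^2,\tag{2}$$

where $r\le n^2$, $q_e>0$, and each row $B_e$ has at most two nonzero entries.

**Proof**

By the Perron–Frobenius theorem, each irreducible diagonal block of $\bar Q$ has either a positive inverse or a one-dimensional kernel spanned by a positive vector. Gaussian elimination therefore gives $v>0$ with $\bar Qv\ge0$. Then

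$$x^TQx=\sum_{i<j}|Q_{ij}|v_iv_j\Big(\frac{x_i}{v_i}+\operatorname{sgn}(Q_{ij})\frac{x_j}{v_j}\Big)^2+\sum_i\frac{(\bar Qv)_i}{v_i}x_i^2.$$

❑

From now on we use only (H1) and (2). Let $Z$ be the affine space of the pairs $(s,\lambda)\in\mathbf R^{2m}$ such that

$$s=b-Ax,\qquad Qx+c+A^T\lambda=0$$

for some $x$. If $s,\lambda\ge0$ and $s^T\lambda=0$, then $x$ solves (1). If two points of $Z$ correspond to $x$ and $\tilde x$, then

$$(s-\tilde s)^T(\lambda-\tilde\lambda)=(x-\tilde x)^TQ(x-\tilde x)\ge0.\tag{3}$$

**Proposition 2.3**

In strongly polynomial time one can either settle (1) or reduce it to a problem satisfying (H1) and (2), with at most $2(m+r)$ inequalities, that has the following properties. We again write $m\ge1$ for its number of inequalities.

(i) The slacks $s=b-Ax$ are bounded on $X$, and $c$ and the rows of $B$ lie in the row space of $A$.

(ii) A positive point $(s^0,\lambda^0)\in Z$ is known whose products $s^0_k\lambda^0_k$ are within a factor $3m^2$ of one another.

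**Proof**

All linear programs below are covered by proposition 2.1. We stop if $X$ is empty. If an inequality holds with equality throughout $X$, we use it to eliminate a variable, and we delete zero rows. This preserves (H1) and (2). After repeating it as often as needed, we obtain by averaging a point $\bar x$ with all slacks positive.

Let $D=\{(\lambda,y):\lambda\ge0,\ A^T\lambda+B^Ty=-c\}$. If $D$ is empty, Farkas' lemma gives $d$ with $Ad\le0$, $Bd=0$ and $c^Td<0$, so (1) is unbounded.

Otherwise find the indices $k$ for which $\lambda_k=0$ throughout $D$. Linear programming duality gives $d$ with $Ad\le0$, $Bd=0$, $c^Td=0$, and $A_kd<0$ for all these $k$. Delete the corresponding inequalities. A solution of the remaining problem becomes a solution of the previous one when a large enough multiple of $d$ is added.

By averaging we now have $(\lambda,y)\in D$ with $\lambda>0$, and

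$$f(x)=-b^T\lambda+\lambda^Ts+\sum_e\big(\tfrac12q_e(B_ex)^2-y_eB_ex\big).$$

This gives explicit rational upper bounds for every $s_k$ and every $|B_ex|$ on $\{x\in X:f(x)\le f(\bar x)\}$. Append these bounds, increased by one, as new inequalities. The solution set is unchanged, $\bar x$ still has positive slacks, and (i) holds. If there is no inequality at all, $f$ is constant and we are done.

For each $k$, compute the maximum $\sigma_k>0$ of $s_k$ on $X$. Adding the $k$th unit vector to a dual solution gives $y^k\ge0$ with

$$A^Ty^k=0,\qquad y^k_k\ge1,\qquad b^Ty^k=\sigma_k.$$

Let $x^0$ be the average of the $m$ maximizers, let $s^0$ be its slack vector, and put $\hat\lambda=\sum_ky^k/\sigma_k$. Then $s^0_k\ge\sigma_k/m$, $\hat\lambda_k\ge1/\sigma_k$ and $\hat\lambda^Ts^0=m$. Hence $1/m\le s_k^0\hat\lambda_k\le m$.

By (i) we can solve $A^T\bar\lambda=-Qx^0-c$. Then (ii) holds for $\lambda^0=\bar\lambda+(1+2\|\bar\lambda/\hat\lambda\|_\infty)\hat\lambda$. ❑

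We assume (i) and (ii) from here on. By (i), problem (1) has a solution and $Z$ has dimension $m$. Put

$$t_0^2=\min_ks_k^0\lambda_k^0,\qquad \kappa_k=s_k^0\lambda_k^0/t_0^2,\qquad \nu=3m^3.$$

Thus $\kappa_k\ge1$ and $\sum_k\kappa_k\le\nu$. For every $t>0$ there is a unique positive point $(s(t),\lambda(t))\in Z$ with

$$s_k(t)\lambda_k(t)=\kappa_kt^2,\qquad k=1,\dots,m.$$

It is obtained by minimizing $f-t^2\sum_k\kappa_k\log s_k$, and it is unique by (3). We call $z(t)=(1,s(t),\lambda(t))$ the central path. Its coordinates are indexed by $J=\{0,1,\dots,2m\}$. For $1\le k\le m$, the indices $k$ and $k'=m+k$ are called partners.

## 3. Generalized flows and the central path

Consider a directed graph with at most $N$ nodes and $N$ arcs, loops and parallel arcs being allowed. An arc $e$ has tail $e^-$, head $e^+$, gain $\gamma_e>0$ and capacity

$$u_e(t)=c_et^{d_e},\qquad c_e>0,\quad d_e\in\{0,1,2\}.$$

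The excess of a vector $\varphi\ge0$ at a node $i$ is

$$\operatorname{ex}_i(\varphi)=\sum_{e^+=i}\gamma_e\varphi_e-\sum_{e^-=i}\varphi_e.$$

We call $\varphi$ a flow if $\varphi\le u(t)$, and a circulation if also $\operatorname{ex}(\varphi)=0$. The gain of a cycle is the product of the gains of its arcs.

**Definition 3.1**

A function $g:(0,\infty)\to[0,\infty)$ is *regular* if $g(t)$ is nondecreasing and $g(t)/t^2$ is nonincreasing. It is *tame* if $(0,\infty)$ splits into $N^{O(1)}$ intervals on each of which $g$ is a rational function of degree $O(1)$. It is *simple* if moreover these rational functions are polynomials of degree at most two.

Maxima and minima of $N^{O(1)}$ tame (simple) functions are tame (simple), because two distinct pieces cross $O(1)$ times.

If $t<\tau$, a flow at $t$ is also a flow at $\tau$, and a flow at $\tau$ multiplied by $t^2/\tau^2$ is a flow at $t$. Hence the maximum of a linear function over the flows in a fixed polyhedral cone is regular.

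To *send an amount $a$ along a walk* means the following. At each arc we put on the arc as much of the available amount as its capacity allows, leave the rest at its tail, and multiply by the gain. Capacities are applied separately at each traversal. Let $\Phi_{ij}(a)$ be the largest amount that reaches $j$ when $a$ is sent from $i$ along a walk of at most $2N$ arcs. The empty walk is allowed, and the value is zero if no walk exists. The value also depends on $t$.

Summing over the traversals of a best walk gives a vector $\varphi$ with

$$0\le\varphi\le2Nu(t),\qquad \operatorname{ex}(\varphi)\ge\Phi_{ij}(a)\mathbf 1_{\{j\}}-a\mathbf 1_{\{i\}}.\tag{4}$$

**Lemma 3.1**

If $a(t)$ is regular and simple, then so is $\Phi_{ij}(a(t))$.

**Proof**

Set $F^0_i=a$ and $F^0_j=0$ for $j\ne i$, and let

$$F^{l+1}_j=\max\Big\{F_j^l,\ \max_{e^+=j}\gamma_e\min\{F^l_{e^-},u_e\}\Big\}.$$

Then $\Phi_{ij}(a)=F_j^{2N}$, and all these functions are regular. The recursion contains at most $2N^2$ minima of the form $\min\{F,u_e\}$.

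If $d_e\in\{0,2\}$, regularity makes $F/u_e$ monotone, so the minimum changes sides at most once. Cut $(0,\infty)$ at all such changes. Cut it also into $N^{O(1)}$ intervals on which $a$ is a single polynomial and $a(t)/t$ is monotone. Fix one of the resulting intervals.

On this interval every $F_j^l(t)/t$ is quasiconvex. Indeed, $a(t)/t$ and all $u_e(t)/t$ are monotone, and a minimum with $d_e\ne1$ equals one of its arguments throughout. After division by $t$, the other operations are positive scalings, maxima, and minima with constants. All three preserve quasiconvexity.

Consequently, for a minimum with $d_e=1$, the set where $F<u_e$ is a subinterval. Cutting at the ends of these subintervals leaves $N^{O(1)}$ intervals in total, on each of which every minimum is resolved. There $F_j^{2N}$ is a maximum of constant multiples of $a$ and of the capacities, and only the largest multiple of each matters. Hence $F_j^{2N}$ is simple. ❑

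We need the decomposition theorem for generalized flows in the case without deficits.

**Lemma 3.2** [4]

A flow with nonnegative excesses is a sum of at most $2N$ vectors $\varphi^1+\varphi^2+\varphi^3$ of the following form.

(i) $\varphi^1$ carries an amount $a$ from a node $v$ once around a simple cycle of gain $\Gamma\ge1$.

(ii) $\varphi^2$ carries the surplus $(\Gamma-1)a$ along a simple path, possibly empty, from $v$ to a node $v'$.

(iii) $\varphi^3$ is zero, or it carries an amount $a'$ from $v'$ once around a simple cycle of gain $\Gamma'<1$, where $(1-\Gamma')a'$ is the amount delivered by $\varphi^2$.

Let $S_j(t)$ be the largest excess at $j$ of a flow with nonnegative excesses. This function is regular.

**Lemma 3.3**

For every node $j$ there is a simple function $\hat S_j$ with $S_j/(2N^2)\le\hat S_j\le4NS_j$.

**Proof**

For an arc $e$ with tail $i$, put

$$G_e=\Phi_{ii}(u_e)-u_e,\qquad \hat G_e(t)=\sup_{\tau>0}G_e(\tau)\min\{1,t^2/\tau^2\}.$$

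By lemma 3.1 and (4), $G_e$ is continuous and simple, and $0\le G_e\le2NS_i$. The function $\hat G_e$ is regular, and the regularity of $S_i$ gives $G_e\le\hat G_e\le2NS_i$.

Cut the axis into $N^{O(1)}$ intervals on which both $G_e(\tau)$ and $G_e(\tau)/\tau^2$ are monotone. The supremum is reached at $\tau=t$, at a cut point, or in one of the limits $\tau\to0$ and $\tau\to\infty$. Thus $\hat G_e$ is simple. Define

$$\hat S_j=\max_e\Phi_{e^-j}(\hat G_e).$$

This function is simple by lemma 3.1. Adding the vector in (4) to $2N$ times an optimal flow for $S_{e^-}$ shows that $\hat S_j\le4NS_j$.

For the other inequality, fix $t$ with $S_j(t)>0$ and decompose an optimal flow. Some summand $\varphi^1+\varphi^2$, with $\Gamma>1$, delivers at least $S_j/(2N)$ to $j$. The amount returned by sending $\alpha$ from $v$ around its cycle is continuous and bounded in $\alpha$, and it exceeds $\alpha$ at $\alpha=a$. So it equals $\alpha$ for some $\alpha\ge a$.

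For this $\alpha$, let $\delta_e$ be the amount left at the tail of the cycle arc $e$. The gain of the rest of the cycle, from $e^-$ to $v$, is $\Gamma a/\varphi^1_e$. Hence

$$\alpha=\Gamma\alpha-\sum_e\delta_e\,\Gamma a/\varphi_e^1.$$

It follows that some arc satisfies $\delta_e\ge(1-1/\Gamma)\varphi^1_e/N>0$. This arc is saturated, so sending $u_e$ from $e^-$ around the cycle returns $u_e+\delta_e$. Therefore $G_e\ge\delta_e$.

Now send $(1-1/\Gamma)\varphi_e^1/N$ from $e^-$ along the cycle to $v$, and then along the path. No capacity is exceeded, and $1/N$ of the amount delivered by $\varphi^2$ reaches $j$. Hence $\hat S_j\ge S_j/(2N^2)$. ❑

**Proposition 3.4**

For an arc $k$, let $M(t)$ be the maximum of $\varphi_k$ over all circulations. Then $M$ is within a factor $N^{O(1)}$ of a tame function.

**Proof**

Let $M^+$ and $M^-$ be the maxima of $\varphi_k$ over the flows with $\operatorname{ex}\ge0$ and with $\operatorname{ex}\le0$, respectively. We first show that $\xi=\min\{M^+,M^-\}$ satisfies

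$$\xi/2\le M\le\xi.\tag{5}$$

The second inequality is clear. For the first, subdivide $k$ by a new node $v$ into an arc $k_1$ of gain one followed by an arc $k_2$ of gain $\gamma_k$, both of capacity $u_k$.

Among the flows with $\operatorname{ex}\ge0$ and $\varphi_{k_1}=\xi$, choose one of least total value. Its excess vanishes outside $v$, since otherwise an entering arc other than $k_1$ could be reduced. Let $\alpha\in[0,\xi]$ be its excess at $v$. In the same way there is a flow $\psi$ with $\psi_{k_2}=\xi$ whose excess vanishes outside $v$ and equals $-\beta\in[-\xi,0]$ at $v$.

If $\alpha\beta=0$ we are done. Otherwise $(\beta\varphi+\alpha\psi)/(\alpha+\beta)$ is a circulation, and it carries $\xi-\alpha\beta/(\alpha+\beta)\ge\xi/2$ on $k$. This proves (5).

Reversing every arc, with gain $1/\gamma_e$ and capacity $\gamma_eu_e$, turns $\gamma_kM^-$ into a function of the same kind as $M^+$. So it suffices to treat $M^+$. For every arc $e$ define

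$$P_e=\min\{u_k,\Phi_{e^-k^-}(u_e)\},\qquad R_e=\Phi_{k^+e^-}(\gamma_kP_e).$$

Put $\theta_e=1$ if $u_e-R_e\le\hat S_{e^-}$, and $\theta_e=\hat S_{e^-}/(u_e-R_e)$ otherwise. By lemmas 3.1 and 3.3, the function

$$Y=\max\Big\{\min\{u_k,\hat S_{k^-}\},\ \max_e\theta_eP_e\Big\}$$

is tame. We prove that $M^+/(24N^3)\le Y\le9NM^+$.

*The upper bound.* The walk that defines $P_e$ and $R_e$ gives a vector bounded by $(4N+1)u$. It carries at least $P_e$ on $k$, and its only possible deficit is at most $u_e-R_e$, at $e^-$. Multiply this vector by $\theta_e$ and add $4N$ times an optimal flow for $S_{e^-}$. The result has nonnegative excesses and is bounded by $9Nu$. Hence $\theta_eP_e\le9NM^+$. The first term of $Y$ is treated likewise, with the single arc $k$ in place of the walk.

*The lower bound.* Fix $t$ with $M^+(t)>0$ and decompose an optimal flow. One part $\psi\in\{\varphi^1,\varphi^2,\varphi^3\}$ of some summand has $\psi_k\ge M^+/(6N)$. It is enough to show that $Y\ge\psi_k/(4N^2)$.

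If $\psi=\varphi^2$, stopping the path at $k^-$ gives $S_{k^-}\ge\psi_k$, and the first term of $Y$ suffices.

Otherwise $\psi$ lies on a cycle. Let $\bar\Gamma$ be the minimum of one and its gain. For every arc $e$ of the cycle,

$$S_{e^-}\ge(1-\bar\Gamma)\psi_e.\tag{6}$$

This is trivial for $\psi=\varphi^1$. For $\psi=\varphi^3$ it follows by carrying the amount delivered by $\varphi^2$ along the cycle to $e^-$. If $\bar\Gamma\le1/2$, then (6) with $e=k$ shows that the first term of $Y$ again suffices.

Suppose $\bar\Gamma>1/2$. Choose the arc $e$ of the cycle that minimizes $\rho=u_e/\psi_e$, so that $\rho\ge1$. Sending $u_e$ from $e^-$ around the cycle puts at least $\bar\Gamma\rho\psi_h$ on each arc $h$ and returns at least $\bar\Gamma u_e$. Hence $P_e\ge\rho\psi_k/2$ and $R_e\ge\bar\Gamma u_e$. By (6),

$$u_e-R_e\le\rho S_{e^-}\le2N^2\rho\,\hat S_{e^-}.$$

Thus $\theta_e\ge1/(2N^2\rho)$ and $\theta_eP_e\ge\psi_k/(4N^2)$. ❑

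We now return to problem (1).

**Proposition 3.5**

There are an integer $K=N^{O(1)}$, depending only on $N$, and a partition of $(0,t_0]$ into $N^{O(1)}$ intervals with the following property. On each interval, every $z_j(t)$ is within a factor $K$ of a monomial $a_j^*t^{d_j}$, where

$$d_j\in\{0,1,2\},\qquad d_0=0,\qquad d_k+d_{k'}=2\quad(k=1,\dots,m).\tag{7}$$

**Proof**

For this proof only, scale the rows of $B$ so that $Q=B^TB$. Let $x^*$ solve (1), with slacks $s^*$ and multipliers $\lambda^*$. Let $x(t)$ correspond to $z(t)$, and put $\Delta=B(x(t)-x^*)$. By (3),

$$s(t)^T\lambda^*+\lambda(t)^Ts^*+\|\Delta\|_2^2=s(t)^T\lambda(t)\le\nu t^2.\tag{8}$$

Also by (3), $\lambda(t)^Ts^0\le2\nu t_0^2$ for $t\le t_0$. So all $\lambda_k(t)$ are bounded by a constant $\Lambda$ on $(0,t_0]$.

Let $C(t)$ be the set of nonnegative vectors $(p^+,p^-,y^+,y^-)$ satisfying

$$A^T(p^+-p^-)+B^T(y^+-y^-)=0,$$

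$$p_k^-\le\lambda_k^*,\qquad y_e^\pm\le t,\qquad p_k^+\le\begin{cases}t^2/s_k^*&\text{if }s_k^*>0,\\ \Lambda&\text{otherwise.}\end{cases}$$

The function $h_k(t)=\lambda_k^*+\max_{C(t)}p_k^+$ is regular. We claim that it is within a factor $N^{O(1)}$ of $\lambda_k(t)$.

By (8), the positive and negative parts of $(\lambda(t)-\lambda^*)/\nu$ and $\Delta/\nu$ form a point of $C(t)$. Hence $\lambda_k(t)\le\nu h_k(t)$.

Conversely, take a point of $C(t)$ and put $p=p^+-p^-$ and $y=y^+-y^-$. Then $p^+\le\lambda^*+p$ and $(s(t)-s^*)^Tp=\Delta^Ty$. Therefore

$$s(t)^Tp^+\le s(t)^T\lambda^*+p^Ts^*+\Delta^Ty\le(\nu+m+\sqrt{\nu r})\,t^2.$$

Since $s_k(t)\lambda_k^*\le\nu t^2$ and $t^2/s_k(t)\le\lambda_k(t)$, the claim follows.

Next we represent $C(t)$ by circulations, using the doubling device of [5]. Each variable $\xi$ of $C(t)$ has a column with at most two nonzero entries. Write this column as the sum of a nonzero entry $\alpha$ in position $i$ and a nonzero entry $\beta$ in position $j$, where $i=j$ is allowed. On the nodes $(i,+)$, $(i,-)$, $i=1,\dots,n$, introduce two arcs:

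- one from $(i,-\operatorname{sgn}\alpha)$ to $(j,\operatorname{sgn}\beta)$, carrying $|\alpha|\xi$ with gain $|\beta/\alpha|$;
- one from $(j,-\operatorname{sgn}\beta)$ to $(i,\operatorname{sgn}\alpha)$, carrying $|\beta|\xi$ with gain $|\alpha/\beta|$.

The capacities come from the bound on $\xi$, and variables with bound zero are omitted. Each arc contributes $\xi$ times the column to the differences $\operatorname{ex}_{(i,+)}-\operatorname{ex}_{(i,-)}$. The contributions of the two arcs to the corresponding sums cancel.

So a point of $C(t)$ gives a circulation. Conversely, a circulation gives a point of $C(t)$ when the two values of each variable are averaged. By proposition 3.4, $h_k$ is within a factor $N^{O(1)}$ of a tame function.

Cut $(0,t_0]$ at the breakpoints of this tame function. Cut it also at $\rho/2$ and $2\rho$, for the modulus $\rho>0$ of every complex zero or pole of its pieces. On an interval contained in some $[\rho/2,2\rho]$, the regular function $h_k$ is within a factor $16$ of a constant. On any other interval the rational piece is within a constant factor of a monomial with an integer exponent.

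If this exponent exceeds two, the nonincreasing function $h_k/t^2$ is within a factor $N^{O(1)}$ of a nondecreasing function. It is then within such a factor of a constant, so the exponent may be replaced by two. In the same way a negative exponent may be replaced by zero.

Take the common refinement over all $k$. The relation $s_k(t)=\kappa_kt^2/\lambda_k(t)$ gives the remaining coordinates. ❑

## 4. Minimizing a convex submodular quadratic function on a polyhedral sublattice

Let $V\subset\mathbf R^J$ be the linear span of $\{1\}\times Z$. It has dimension $m+1$. Fix a rational matrix $U$ whose rows form a basis of $V$.

An *estimate at $t$* is a positive vector $w\in\mathbf R^J$ with $w_0=1$ and $w_kw_{k'}=\kappa_kt^2$ for all $k$. Its *error* is $\|z(t)/w-\mathbf 1\|_\infty$. As in log-domain methods [10], an estimate has exact products but need not lie in $V$. To avoid square roots, the algorithm stores only $t^2$ and the numbers $w_j^2$.

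Put $V_w=\{v:wv\in V\}$. If $v\in V_w$ and $v_0=0$, then (3) gives

$$\sum_k\kappa_kv_kv_{k'}\ge0,\qquad\text{and hence}\qquad\|v\|_\infty\le\sqrt\nu\,\max_k|v_k+v_{k'}|.\tag{9}$$

A *basis* is a set $I\subset J$ that indexes $m+1$ independent columns of $U$. Its tableau $T$ is defined by $v_j=\sum_{i\in I}T_{ji}v_i$ for all $v\in V$ and $j\in J$. The corresponding tableau of $V_w$ has entries

$$T_{ji}(w)=T_{ji}w_i/w_j.$$

Their signs and squares can be computed from the stored numbers.

We use the constants

$$\delta=\frac1{500\nu},\qquad H=(m+1)2^m,\qquad\eta=\frac1{10^4\nu^2H}.$$

Let $L$ be the least power of $(1-\delta/4)^{-1}$ that exceeds $16K^4$. An estimate $w$ is *admissible* if $V_w$ contains a vector $v$ with $\|v-\mathbf 1\|_\infty\le\delta$.

Algorithm **Latticequad**

**Step 0:** Apply lemma 2.2 and proposition 2.3. Set $t=t_0$ and $w=(1,s^0,\lambda^0)$.

**Step 1:** From $w$ compute an estimate $\bar w$ at $t$ and a new estimate $w$ at $t/L$, both of error at most $\eta$ (lemma 4.2). Replace $t$ by $t/L$.

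**Step 2:** For $k=1,\dots,m$, set $d_k=0$, $1$ or $2$ according as $(\bar w_k/w_k)^2$ is below $L$, in $[L,L^3]$, or above $L^3$. Complete $d$ by (7). Find a basis $I$ with all $|T_{ji}(w)|\le2^m$ (lemma 4.1). If $|T_{ji}(w)|>\eta$ for some $i,j$ with $d_i\ne d_j$, go to step 1.

**Step 3:** Construct the estimates $w(\tau)=(a_j\tau^{d_j})_{j\in J}$ of lemma 4.3, and set

$$t^+=\max_{i\in I,\ d_j>d_i}\Big(\frac{|T_{ji}|\,a_i}{2\eta\,a_j}\Big)^{1/(d_j-d_i)},\tag{10}$$

an empty maximum being zero. If $t^+=0$, stop with the solution given by lemma 4.3. Otherwise set $t=t^+$ and $w=w(t^+)$, and go to step 1.

The next three lemmas describe and justify these steps.

**Lemma 4.1**

For any estimate $w$, a basis with all $|T_{ji}(w)|\le2^m$ can be found in $O(m^3)$ operations. Each $T_{ji}(w)$ can then be approximated within $2^{-l}$ by a dyadic rational in $O(m+l)$ operations.

**Proof**

Perform Gaussian elimination on $U$, row by row. As the pivot of the current row $g$, choose an index that maximizes $g_j^2/w_j^2$. Divide each column $j$ by $w_j$ and then each row by its pivot. All entries now have absolute value at most one, and the pivot columns form a unit triangular matrix. Back substitution therefore gives entries of absolute value at most $2^m$. The scaling is needed only for this bound and is not carried out.

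The approximations are found by bisection, comparing squares. ❑

**Lemma 4.2**

An admissible estimate at $t$ has error at most $1/(25\sqrt\nu)$. From it, estimates at $t$ and at $t/L$ of error at most $\eta$ can be computed in $N^{O(1)}$ operations. The stored numbers are only multiplied by rationals of $N^{O(1)}$ bits.

**Proof**

Let $p=z(t)/w$. Then $p\in V_w$, $p_0=1$ and $p_kp_{k'}=1$. By admissibility there is $v\in V_w$ with $v_0=1$ and $\|v-\mathbf 1\|_\infty\le3\delta$. We have the identity

$$(p_k-v_k)(p_{k'}-v_{k'})=\big(1-\sqrt{v_kv_{k'}}\big)^2-\big(\sqrt{p_kv_{k'}}-\sqrt{p_{k'}v_k}\big)^2.$$

Applying (9) to $p-v$ shows that $\sqrt{p_kv_{k'}}$ and $\sqrt{p_{k'}v_k}$ differ by at most $3\delta\sqrt\nu$. Their geometric mean is within $3\delta$ of one, so both are within $6\delta\sqrt\nu$ of one. Hence $\|p-\mathbf 1\|_\infty\le20\delta\sqrt\nu=1/(25\sqrt\nu)$.

Suppose now that the error is at most $\varepsilon\le1/(25\sqrt\nu)$. Consider the Newton system

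$$v\in V_w,\qquad v_0=1,\qquad v_k+v_{k'}=2\quad(k=1,\dots,m).$$

With the basis of lemma 4.1, it is a square system in $v_I$. For any right-hand side of maximum norm at most one, applying (9) to $v-v_0p$ gives $\|v\|_\infty\le6\sqrt\nu$. So the system is nonsingular, and its inverse has norm at most $6\sqrt\nu$.

Since $0\le p_k+p_{k'}-2\le\varepsilon^2$, (9) also gives $\|v-p\|_\infty\le\sqrt\nu\,\varepsilon^2\le\varepsilon/25$. By the bound on the inverse, it suffices to know $T(w)$ to $O(m+\log(1/\varepsilon))$ bits to compute a rational $\tilde v$ with $\|\tilde v-p\|_\infty\le\varepsilon/8$.

Replace $w_k$ by $w_k\tilde v_k$ and $w_{k'}$ by $w_{k'}/\tilde v_k$. The new error is at most $\varepsilon/2$. After $O(\log(1/\eta))$ repetitions it is at most $\eta$.

Finally, let $w$ have error at most $\eta$. Multiply $t$ and all $w_j$ with $j\ne0$ by $1-\delta/4$. The old central point divided by the new estimate is within $2(\eta+\delta/4)\le\delta$ of $\mathbf 1$, so the new estimate is admissible. We reach $t/L$ after $O(\nu\log L)$ such reductions, each followed by the Newton steps above. ❑

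**Lemma 4.3**

Let $w$ be an estimate at $t$ of error at most $\eta$, and let $d$ satisfy (7). Let $I$ be a basis with all $|T_{ji}(w)|\le2^m$, and with $|T_{ji}(w)|\le\eta$ whenever $d_i\ne d_j$.

(i) In $N^{O(1)}$ operations one can determine $a>0$ such that $w(\tau)=(a_j\tau^{d_j})_j$ is an estimate at every $\tau>0$ and $\|w(t)/w-\mathbf 1\|_\infty\le2\eta$. The numbers $a_j$ with $d_j\ne1$, the numbers $a_j^2$ with $d_j=1$, and $(t^+)^2$ are computed rationals. Their sizes are polynomial in the size of the input, independently of $w$ and $t$.

(ii) If $t^+>0$, then $t^+\le t$ and $w(t^+)$ is admissible. All entries of $T(w(t^+))$ have absolute value at most $2^{m+1}$, and some entry with $d_i\ne d_j$ has absolute value $2\eta$.

(iii) If $t^+=0$, a solution of (1) is obtained by solving a linear system.

**Proof**

(i) Since $p=z(t)/w$ lies in $V_w$, every row sum of $T(w)$ is within $2H\eta$ of one. Form a graph on $J$ by joining $j$ and $i$ when $|T_{ji}(w)|>\eta$. Then $d$ is constant on each component $E$. The vector of $V_w$ that agrees with $\mathbf 1_E$ on $I$ is within $3H\eta$ of $\mathbf 1_E$.

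We claim that a component with $d=0$ contains the index $0$, and that a component with $d=1$ contains two partners. Otherwise some component $E$ with $d\le1$ contains neither $0$ nor two partners. Let $E'$ be the component of the partner of some element of $E$. Then $E'\ne E$, and $0\notin E'$ because $d\ge1$ on $E'$. The vector $g=2\nu\mathbf 1_E-\mathbf 1_{E'}$ satisfies

$$g_0=0,\qquad\sum_k\kappa_kg_kg_{k'}\le-2\nu+\nu=-\nu.$$

The space $V_w$ contains a vector within $9\nu H\eta$ of $g$. Subtracting a multiple of $p$ gives $v\in V_w$ with $v_0=0$ and $\|v-g\|_\infty\le27\nu H\eta$. Then $|v_kv_{k'}-g_kg_{k'}|<1$ for all $k$, so $\sum_k\kappa_kv_kv_{k'}<0$. This contradicts (9) and proves the claim.

Along an edge, $w_j/w_i$ is within a factor $1/\eta$ of $|T_{ji}|$. So for $j$ and $l$ in one component, a path between them gives a number $\rho_{jl}$ within a factor $\eta^{-2m}$ of $w_j/w_l$. This number is a product of at most $2m$ absolute values of entries of the unscaled tableau $T$ or of their inverses.

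If $d_j=0$, then $w_j$ is within a factor $\eta^{-2m}$ of $\rho_{j0}$. If $d_j=1$ and $k,k'$ lie in the component of $j$, then

$$w_j^2/t^2=\kappa_k\,(w_j/w_k)(w_j/w_{k'})$$

is within a factor $\eta^{-4m}$ of $\kappa_k\rho_{jk}\rho_{jk'}$.

Put $a_0=1$. From each pair $\{k,k'\}$ choose a member $j$ with $d_j\le1$. Multiply its approximation above by a dyadic rational of $N^{O(1)}$ bits, found by bisection. This gives $a_j$ if $d_j=0$, and $a_j^2$ if $d_j=1$, with $|a_jt^{d_j}/w_j-1|\le\eta$. Give its partner the value $\kappa_k/a_j$.

The square of a term of (10) with $d_j-d_i=1$ involves only $a_i^2$ and $a_j^2$. The square of a term with $d_j-d_i=2$ involves $a_i$ and $a_j$, which are then rational. This proves (i).

(ii) Each entry of $T(w(t))$ is the corresponding entry of $T(w)$ times a factor in $[1-5\eta,1+5\eta]$. In particular, the entries with $d_i\ne d_j$ have absolute value at most $2\eta$, so $t^+\le t$. Moreover,

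$$T_{ji}(w(\tau))=T_{ji}\,(a_i/a_j)\,\tau^{d_i-d_j}.$$

As $\tau$ decreases, the entries with $d_i=d_j$ stay fixed and those with $d_i>d_j$ shrink. By (10), the largest absolute value of an entry with $d_i<d_j$ is exactly $2\eta$ at $t^+$.

Every row sum at $t^+$ is therefore within $2H\eta+5H\eta+3H\eta\le\delta$ of one. The row sums form a vector of $V_{w(t^+)}$, so $w(t^+)$ is admissible.

(iii) Now $T_{ji}=0$ whenever $d_j>d_i$. Define $v\in V$ by $v_i=a_i$ for $i\in I$ with $d_i=0$, and $v_i=0$ for the other $i\in I$. Then $v_j=0$ whenever $d_j>0$. For $d_j=0$, the estimates above give $|v_j/a_j-1|\le8H\eta<1$.

Thus $v/v_0=(1,s,\lambda)$ with $(s,\lambda)\in Z$ and $s,\lambda\ge0$. By (7), $s^T\lambda=0$. Any solution of $Ax=b-s$, $Qx=-c-A^T\lambda$ solves (1). ❑

**Proposition 4.4**

Under (H1) and (H2), algorithm **Latticequad** finds an exact solution of (1), or establishes that (1) is infeasible or unbounded, in strongly polynomial time.

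**Proof**

By the lemmas, every iteration starts with an admissible estimate and takes $N^{O(1)}$ operations. It either returns a solution or divides $t$ by at least $L>2$. We bound the number of iterations of the second kind.

Only $N^{O(1)}$ of them start and end in different intervals of proposition 3.5. Fix one interval, with monomials $a_j^*t^{d_j}$, and consider the iterations that start and end in it. An estimate of error at most $1/2$ is within a factor $2K$ of these monomials. So $(\bar w_k/w_k)^2$ is within a factor $16K^4<L$ of $L^{2d_k}$, and step 2 finds exactly the exponents of the interval.

Each such iteration ends with an estimate $w$ of error at most $1/2$ and a basis $I$ such that

$$|T_{ji}(w)|\le2^{m+1}\ \text{ for all }i,j,\qquad|T_{ji}(w)|\ge\eta\ \text{ for some }i,j\text{ with }d_i\ne d_j.\tag{11}$$

This follows from the test in step 2 if step 3 is skipped, and from lemma 4.3(ii) otherwise. We show that (11) confines the final value $t$ to a few short intervals.

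For a basis $I'$, put

$$\operatorname{vol}(I')=\frac{|\det U_{I'}|}{\prod_{i\in I'}w_i},\qquad d(I')=\sum_{i\in I'}d_i\in\{0,\dots,2m\}.$$

For each value $D$ taken by $d(I')$, let $M_D$ be the maximum of $|\det U_{I'}|/\prod_{i\in I'}a_i^*$ over the bases with $d(I')=D$. This number depends only on $D$ and on the interval. The largest volume among these bases is within a factor $(2K)^{m+1}$ of $M_Dt^{-D}$.

By Cramer's rule, $\operatorname{vol}(I')/\operatorname{vol}(I)$ is the absolute value of a minor of $T(w)$. By (11) it is at most $C_1=(m+1)!\,2^{(m+1)^2}$. On the other hand, exchanging the indices $i$ and $j$ of (11) gives a basis of volume at least $\eta\operatorname{vol}(I)$ with a different value of $d(\cdot)$.

Hence, for some $D\ne D'$, the numbers $M_Dt^{-D}$ and $M_{D'}t^{-D'}$ are within a factor

$$C_2=(2K)^{2m+2}C_1/\eta.$$

For given $D$ and $D'$, this confines $t$ to an interval whose endpoints have ratio at most $C_2^2$. Since $t$ is at least halved each time, at most $(2m+1)^2(1+2\log_2C_2)=N^{O(1)}$ iterations start and end in the fixed interval. The algorithm therefore stops after $N^{O(1)}$ iterations.

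It remains to bound the sizes of the numbers. The unscaled tableaux consist of ratios of minors of $U$. After step 0, and after each execution of step 3, the stored numbers have polynomial size regardless of the earlier iterations, by lemma 4.3(i). In between they are multiplied by $N^{O(1)}$ rationals of $N^{O(1)}$ bits. All other numbers arise from these by Gaussian elimination, by products of polynomial length, or by the bisections described above. Thus all sizes are polynomial in the size of the input. ❑

**Corollary 4.4.1**

A convex submodular quadratic function with rational coefficients can be minimized in strongly polynomial time on a polyhedral sublattice of $\mathbf R^n$ given by rational bimonotone inequalities. The function need not be strictly convex, and the sublattice need not be bounded or full-dimensional.

## 5. Final remarks

With the representation (2), the dual of (1) is

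$$\min\ b^T\lambda+\sum_e\frac{y_e^2}{2q_e}\qquad\text{s.t.}\qquad A^T\lambda+B^Ty=-c,\quad\lambda\ge0.$$

If $x^*$ solves (1), then $y_e=q_eB_ex^*$ is optimal, and $\lambda$ is found by proposition 2.1. A minimum-cost generalized flow problem with separable convex quadratic costs takes this form after two changes. Each arc is split into a linear part and a purely quadratic part in series, and capacities are removed by the usual node-adding transformation. So an optimal flow, when one exists, can also be found in strongly polynomial time. This contains the quadratic case of [13] and the linear case of [3].

We have made no attempt to reduce the degree of the polynomial in proposition 4.4, and it is far larger than the degree three available on rectangles.

The quadratic form of $f$ is used twice. It makes $Z$ an affine space, and it limits the capacities in section 3 to three exponents, on which the quasiconvexity argument of lemma 3.1 depends. We leave open whether an arbitrary convex submodular function can be minimized on a polyhedral sublattice by polynomially many unconstrained minimizations.
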